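# Efficient Agnostic Active Learning Is Not Always Better Than Passive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke (2025) proved that, for every concept class, agnostic active learning reduces the leading term of the label complexity by a factor of the best-in-class error rate $\beta$. We ask whether this remains true when *both* learners must run in polynomial time, and show that it does not. Assuming one-way functions exist, we construct classes of VC dimension $d$ on which a polynomial-time passive learner attains the information-theoretically optimal sample complexity, at every accuracy, confidence and noise level. On the same classes, no polynomial-time active learner saves more than a factor $O(d^{\eta})$ in labels, where $\eta>0$ is an arbitrarily small constant. This holds for all $\beta$, for all accuracies down to any prescribed inverse polynomial, and even with membership queries. Thus there is a computational-statistical gap that affects active learning alone. Conversely, if one-way functions do not exist, then on efficiently samplable planted problems the factor $\beta$ can be saved on average in polynomial time.

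## 1 Introduction

An active learner receives unlabeled examples and chooses which of them to have labeled. A passive learner receives labels for a random sample. For many years, the known advantages of choosing depended on special structure, such as a small disagreement coefficient (Balcan, Beygelzimer, and Langford, 2006; Hanneke, 2007). Hanneke (2025) showed that in the agnostic setting no structure is needed: his AVID algorithm improves on passive learning for every concept class.

That theorem places no limit on computation. Many classes cannot be learned efficiently at all, so the relevant computational comparison concerns classes on which passive learning is already tractable:

> *If a concept class has an efficient passive learner, must it have an efficient active learner that uses substantially fewer labels?*

There are reasons to expect a positive answer. Several active learners are reductions to passive procedures (Dasgupta, Hsu, and Monteleoni, 2007; Hanneke, 2012). The source of AVID's savings also looks independent of the class: it isolates a region of probability $O(\beta)$ where estimation is hard, and samples more heavily there.

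We show that the answer is negative, even when the efficient passive learner is *statistically optimal*. Such a region exists, but for a polynomial-time learner, finding it can cost nearly as many labels as learning passively.

## 2 Background and Summary of the Main Result

Let $\mathbb C$ be a class of functions $\mathcal X\to\{0,1\}$ of VC dimension $d$. For a distribution $P$ on $\mathcal X\times\{0,1\}$, write $\mathrm{ER}(h)=\{(x,y):h(x)\ne y\}$ and $\mathrm{er}_P(h)=P(\mathrm{ER}(h))$. An active learner sees a pool of i.i.d. examples with their labels hidden, and requests labels sequentially.

The *query complexity* of such a learner at $(\varepsilon,\delta;\beta)$ is the least $Q$ with the following property. For every $P$ with $\inf_{h\in\mathbb C}\mathrm{er}_P(h)\le\beta$, with probability at least $1-\delta$, the learner requests at most $Q$ labels and returns $\hat h$ with
$$\mathrm{er}_P(\hat h)\le\inf_{h\in\mathbb C}\mathrm{er}_P(h)+\varepsilon .$$
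The *sample complexity* of a passive learner is defined likewise. Neither learner is required to return a member of $\mathbb C$.

Without computational limits, the optimal passive sample complexity is
$$\Theta\Big(\frac{\beta+\varepsilon}{\varepsilon^2}\Big(d+\log\frac1\delta\Big)\Big) \tag{1}$$
(Devroye and Lugosi, 1995; Hanneke, Larsen, and Zhivotovskiy, 2024; Mathiasen, Qian, and Zhivotovskiy, 2026). For constant $\delta$, Theorem 1 of Hanneke (2025) gives query complexity $O(d\beta^2/\varepsilon^2)+\tilde O(d/\varepsilon)$ for every class.

**Efficiency:** We consider sequences of classes $\mathbb C_d$ on domains of size $\mathrm{poly}(d)$. A sequence is *explicit* if its concepts have descriptions of length $\mathrm{poly}(d)$ from which they can be evaluated in polynomial time. A learner is *efficient* if it outputs the table of $\hat h$ in time $\mathrm{poly}(d,1/\varepsilon,1/\delta)$. Unless stated otherwise, one-way functions are secure against polynomial-size circuits.

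**Contributions of this Work:** For any constants $\eta\in(0,1)$ and $a\ge1$, we construct explicit classes with the following label complexities. The table is for constant $\delta$ and $d^{-a}\le\varepsilon\le\beta\le 1/64$.

| | Passive | Active |
|---|---|---|
| Unbounded time | $\Theta(d\beta/\varepsilon^2)$ | $O(d\beta^2/\varepsilon^2)+\tilde O(d/\varepsilon)$ |
| Polynomial time | $\Theta(d\beta/\varepsilon^2)$ | at least $d^{1-\eta}\beta/\varepsilon^2$ |

For example, take $\varepsilon=d^{-a}$ and $\beta=\sqrt\varepsilon$. An unbounded active learner saves a factor $d^{a/2}$, up to logarithms, while an efficient one saves $O(d^\eta)$. The first exponent can be arbitrarily large and the second arbitrarily small.

Earlier computational-statistical gaps in PAC learning, from Decatur, Goldreich, and Ron (2000) to Blanc, Koch, Strassle, and Tan (2025), make *passive* learning more expensive. Here efficiency costs the passive learner only a constant factor, under arbitrary distributions and arbitrary noise. Reconciling this with hardness for active learners is the main difficulty.

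## 3 Main Results

**Theorem 1.** *Suppose one-way functions exist. For every $\eta\in(0,1)$ and $a\ge1$, there is an explicit sequence $(\mathbb C_d)_{d\ge d_0}$ with $\mathrm{VC}(\mathbb C_d)=d$ such that:*

*(i) An efficient passive learner has sample complexity*
$$O\Big(\frac{\beta+\varepsilon}{\varepsilon^2}\Big(d+\log\frac1\delta\Big)\Big)$$
*for all $\varepsilon,\delta\in(0,1)$ and $\beta\in[0,1]$. The implied constant is universal.*

*(ii) Fix any efficient active learner and any $\delta\in(0,1)$. For all sufficiently large $d$, all $\varepsilon\in[d^{-a},1/64]$ and all $\beta\in[0,1]$, its query complexity exceeds*
$$d^{1-\eta}\,\frac{\beta+\varepsilon}{\varepsilon^2}.$$

Part (ii) holds even if the learner knows $\beta$, the marginal is uniform, the labels are deterministic, and any point of the domain may be queried. The active learner's running time may be an arbitrarily larger polynomial than the passive learner's.

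In particular, no improvement in the exponent of $\beta$ is possible in general, even at the price of a large power of $d$ and a much larger lower-order term.

**Corollary 2.** *Suppose one-way functions exist, and let $A\ge1$ and $\zeta\in(0,1]$. There are explicit classes satisfying Theorem 1(i) for which no efficient active learner has query complexity $O\big(d^A(\beta^{1+\zeta}\varepsilon^{-2}+\varepsilon^{-2+\zeta})\big)$ at $\delta=1/4$.*

**Proof.** Take $\eta=1/2$, $a=(A+A/\zeta)/\zeta$, $\varepsilon=d^{-a}$ and $\beta=d^{-A/\zeta}$. The proposed bound is then $O(\beta/\varepsilon^2)$, while Theorem 1(ii) requires $\sqrt d\,\beta/\varepsilon^2$ queries. ∎

### 3.1 Necessity of the Assumption

Our hard problems can be generated efficiently, together with the concept that the learner fails to match. One-way functions are necessary for any counterexample of this kind. For a table $y:\mathcal X\to\{0,1\}$, let $P_y$ be the law of $(X,y(X))$ with $X$ uniform.

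**Definition 3.** *A* planted family *is a probabilistic polynomial-time algorithm which, given $1^d$, outputs the tables of a concept $c\in\mathbb C_d$ and a labeling $y$ of the domain.*

**Theorem 4.** *Suppose there are no infinitely-often one-way functions against uniform adversaries. Fix a planted family, and let $\ell=1+\ln|\mathbb C_d|$ and $\beta^2=\mathbb E[\mathrm{er}_{P_y}(c)^2]$. For every polynomially bounded, polynomial-time computable integer $Q=Q(d)\ge1$, some polynomial-time active learner makes at most $2Q$ queries and, for all large $d$, satisfies*
$$\mathbb E\big[\mathrm{er}_{P_y}(\hat h)-\mathrm{er}_{P_y}(c)\big]=O\Big(\beta\sqrt{\ell/Q}+\ell/Q\Big).$$

So without one-way functions, $O(\ell\beta^2/\varepsilon^2+\ell/\varepsilon)$ queries suffice to match the planted concept within $\varepsilon$ on average. With them, Theorem 13 gives a planted family with $\ell=O(d)$ for which this fails. The assumption is therefore necessary and sufficient for a planted counterexample, up to the usual distinctions between uniform and non-uniform, and between infinitely-often and almost-everywhere, security.

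## 4 Construction and Outline of the Analysis

**Parameters:** We may assume $\eta$ and $a$ are rational. Throughout, $d$ is sufficiently large in terms of them. Let

- $\kappa=\lceil d^{\eta/4}\rceil$, the key length;
- $D$ be the largest power of two that is at most $d^{1-3\eta/4}$;
- $n=2^\nu$ be the smallest power of two that is at least $d^{4a+1}$;
- $u$ be the smallest even integer that is at least $(12a+8)/\eta$, and $t=2u$.

The domain is the field $\mathcal X=\mathbb F_n$, identified with $\{0,1\}^\nu$. Let $\mathcal F$ be the set of polynomials over $\mathbb F_n$ of degree less than $t$. Since $t$ is constant, $|\mathcal F|=n^t=\mathrm{poly}(d)$. The values of a uniformly random member of $\mathcal F$ are uniform and $t$-wise independent.

### 4.1 The Concept Class

A *scale* is a pair $(q,\rho)$ such that $q\ge1$ and $1/\rho$ are powers of two, $q^2D\le n$, and $8\le1/\rho\le n$. There are at most $\nu^2$ scales. Fix one, and put $S=q^2D$.

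**Cells and blocks:** For $\phi\in\mathcal F$, read the first $\log_2S$ bits of $\phi(x)$ as an index $\pi_\phi(x)\in\mathbb F_q^2\times[D]$. This partitions $\mathcal X$ into $S$ *cells*. For $w\in\mathbb F_q^2$, the *block* $w$ is the union of the $D$ cells with indices $(w,z)$. We identify cells and blocks with their indices.

**Labelings:** For $g\in\mathcal F$, let $f_g(x)=1$ if the first $\log_2(1/\rho)$ bits of $g(x)$ vanish, and $f_g(x)=0$ otherwise. Let $\mathcal G_\rho=\{f_g:g\in\mathcal F\}\cup\{0\}$. A *seed* $\omega=(\phi,(g_s)_s)\in\mathcal F^{1+S}$ specifies a partition and one polynomial for each cell. It defines the labeling
$$y_\omega(x)=f_{g_s}(x),\qquad\text{where } s=\pi_\phi(x).$$

**Concepts:** Let $G$ be a pseudorandom generator stretching $\kappa$ bits to at least $t\nu(n+1)$ bits (Lemma 7). For a key $K\in\{0,1\}^\kappa$, let $\omega(K)$ be the seed read from a prefix of $G(K)$. The key also defines a *curve* of $q$ blocks,
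$$\Gamma_K=\Big\{\Big(j,\ \sum_{i=0}^{\kappa-1}K_ij^i\Big):j\in\mathbb F_q\Big\}.$$
When $q=1$, we take $\mathbb F_q^2$ to be a single point and $\Gamma_K$ to be the only block. Using the partition specified by $\omega(K)$, define
$$c_{q,\rho,K}(x)=y_{\omega(K)}(x)\cdot\mathbb 1[x\text{ lies in a block of }\Gamma_K].$$

Let $\mathbb B$ consist of the indicators of all subsets of a fixed $d$-point set. The class $\mathbb C_d$ consists of $\mathbb B$ and the concepts $c_{q,\rho,K}$ for all scales and keys. It is explicit, shatters $d$ points, and has size at most $2^d+\nu^22^\kappa<2^{d+1}$. Hence $\mathrm{VC}(\mathbb C_d)=d$.

### 4.2 The Decode-or-Patch Algorithm

The passive learner, shown in Figure 1, uses independent samples $Z_1,Z_2$ of size $m$ each. Let $\hat P$ be the empirical measure of $Z_1$. For a cell $s$ and a block $w$, put
$$\hat e_s(f)=\hat P\big(\mathrm{ER}(f)\cap(s\times\{0,1\})\big),\qquad \hat p_w=\hat P(w\times\{1\}),\qquad \alpha=\sqrt{\frac{\ln(8n^{t+1}/\delta)}{m}}.$$

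---
**Algorithm** $\mathbb A_{\rm dp}$

Input: confidence parameter $\delta$, labeled samples $Z_1,Z_2$

0. Set $L=\mathbb B$. If $\delta\le2^{-\kappa}$, add every $c_{q,\rho,K}$ to $L$.
1. For each scale $(q,\rho)$ and each $\phi\in\mathcal F$, perform Steps 2–4 with the partition $\pi_\phi$.
2. *(Decode)* Rank the blocks by decreasing $\hat p_w$. For each $T\le q^2$, find all keys $K$ such that $\Gamma_K$ contains more than $\sqrt{\kappa T}$ of the first $T$ blocks. Add each corresponding $c_{q,\rho,K}$ to $L$.
3. *(Patch)* For each cell $s$, let $\tilde f_s$ minimize $\hat e_s$ over $\mathcal G_\rho$. Set $\hat f_s=\tilde f_s$ if $\sqrt{\hat e_s(\tilde f_s)}+2\alpha\le\sqrt{\hat e_s(0)}$, and $\hat f_s=0$ otherwise.
4. Add to $L$ the *patchwork* that equals $\hat f_s$ on each cell $s$.
5. Return a member of $L$ with the fewest errors on $Z_2$.

---

Figure 1: The Decode-or-Patch algorithm. The set $\mathbb B$ is stored implicitly.

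### 4.3 Principles and Outline of the Proof

**Noise that erases the curve:** The hard distribution is $P_y$ with $y=y_{\omega(K)}$, at a scale with $\rho\approx\beta$ and $q\approx\beta/\varepsilon$. The concept $c_{q,\rho,K}$ captures a $1/q$ fraction of the positive points, so it beats the zero function by about $\rho/q\approx\varepsilon$. The remaining positives act as noise, and they are generated in exactly the same way as those on the curve. The labels therefore depend on $K$ only through $G(K)$, and we may replace the seed by a truly random one.

**A partition that cannot be located:** An active learner who knew the partition could spend all its queries in a $1/q$ fraction of the cells, learn those cells, and match the concept. But until some cell has produced about $u$ positive labels, the answers look like independent coin flips, and so they do not reveal the partition. This takes nearly $S/\rho\approx D\beta/\varepsilon^2$ queries.

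**Why the passive learner succeeds:** There are only polynomially many partitions, and the passive learner tries all of them on the same sample. Consider the correct one. Either list decoding recovers $K$, or the $i$th heaviest block of the curve is outranked by about $i^2/\kappa$ blocks off the curve. Every positive example off the curve is an error of the concept. So in the second case, the $i$th block has positive mass about $\kappa\beta/i^2$ at most.

The cost of learning a block cell by cell is proportional to the square root of its positive mass. These square roots sum to only $\tilde O(\sqrt{\kappa\beta})$, however large $q$ is. The patchwork thus behaves as if it were learning a class of dimension about $\kappa D$.

## 5 Conclusions and Summary of the Appendices

The universal advantage of agnostic active learning depends on unrestricted computation. In polynomial time it can disappear almost entirely, on classes where passive learning remains optimal.

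Appendix A discusses related work and the origins of our techniques. Appendix B states the published results we use. Appendices C and D prove the two parts of Theorem 1, and Appendix E proves Theorem 4. Appendix F describes what remains open.

# A Related Work

**Computational-statistical gaps:** Decatur, Goldreich, and Ron (2000) showed that efficient learners may need many more examples than unbounded ones. The device of a pseudorandom concept that carries an encoding of its own key is theirs. Further gaps were established by Servedio (2000), Shalev-Shwartz, Shamir, and Tromer (2012), and Daniely, Linial, and Shalev-Shwartz (2013). Blanc, Koch, Strassle, and Tan (2025) obtained gaps from NP-hardness, also using error-correcting codes.

Those results compare efficient learners with unbounded ones in a single model. Ours compares two efficient models, as Bun and Zhandry (2016) do for private learning and Golowich, Moitra, and Rohatgi (2024) do for reinforcement learning. To our knowledge, no gap of the form in Theorem 1 was previously known.

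**Reductions to passive learning:** Dasgupta, Hsu, and Monteleoni (2007) and Beygelzimer, Hsu, Langford, and Zhang (2010) reduce disagreement-based active learning to empirical risk minimization (ERM). Hanneke (2025, Appendix G) asks whether his bounds admit such a reduction, and whether they can be attained efficiently for particular classes under distributional restrictions. Our passive learner is improper, so Theorem 1 does not obstruct a reduction to ERM. It shows that such a reduction could not work with an arbitrary passive learner in place of ERM, even an optimal one.

Feldman (2009) showed that membership queries do not enlarge the family of classes that are efficiently learnable in the distribution-free agnostic model. That result does not address the polynomial savings in labels studied here.

**Techniques:** Hashing into cells, with a separate choice of randomness for each cell, is a standard way to amplify limited independence (see, e.g., Dietzfelbinger and Meyer auf der Heide, 1990). Lemma 11 compares transcript probabilities in the manner of Patarin (2008). Theorem 4 follows the use of inverters for prediction by Impagliazzo and Levin (1990) and Hirahara and Nanashima (2023). It bounds regret by mutual information, as Russo and Van Roy (2016) do, and its region $\Delta$ is a Bayesian version of the region isolated by AVID.

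# B Tools

**Lemma 5** (Okamoto, 1959). *Let $\hat p$ be the mean of $m$ independent Bernoulli$(p)$ variables. For every $\alpha>0$,*
$$\mathbb P\big(|\sqrt{\hat p}-\sqrt p|>\alpha\big)\le2e^{-m\alpha^2}.$$

**Lemma 6** (Guruswami and Sudan, 1999). *Let $\kappa<q$. Given $T$ distinct points of $\mathbb F_q^2$, whose first coordinates may repeat, one can list in time $\mathrm{poly}(q)$ all polynomials of degree less than $\kappa$ whose graphs contain more than $\sqrt{\kappa T}$ of them.*

**Lemma 7** (Håstad, Impagliazzo, Levin, and Luby, 1999). *Suppose one-way functions exist. For every integer $r\ge2$, there is a polynomial-time $G:\{0,1\}^\kappa\to\{0,1\}^{\kappa^r}$ such that every family of polynomial-size circuits distinguishes $G(K)$, for uniform $K$, from a uniform string with advantage $\kappa^{-\omega(1)}$.*

Since $\kappa$ and $d$ are polynomially related, our generator fools circuits of size $\mathrm{poly}(d)$ up to $d^{-\omega(1)}$.

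**Lemma 8** (Impagliazzo and Luby, 1989). *Suppose there are no infinitely-often one-way functions. Let $(V,W)$ be a polynomial-time samplable pair and $\xi$ an inverse polynomial. There is a probabilistic polynomial-time $R$ such that $(V,R(V))$ and $(V,W)$ are within total variation distance $\xi$ at all large input lengths.*

Lemma 8 is their distributional inverter, applied to the map from the sampler's coins to $V$.

# C Proof of Theorem 1(i): The Passive Learner

Fix $P$, let $c$ minimize $\mathrm{er}_P$ over $\mathbb C_d$, and write $\beta=\mathrm{er}_P(c)$. The claimed bound increases with $\beta$, so it suffices to prove it for this value.

For the next two lemmas, suppose $c=c_{q,\rho,K}$. Consider the iteration of Step 1 with this scale and with the partition specified by $\omega(K)$. Let $e_s$ and $p_w$ be the versions of $\hat e_s$ and $\hat p_w$ under $P$, and put $p_s=e_s(0)$. Call a block of $\Gamma_K$ *light* if $p_w\le4\alpha^2$, and let $U$ be the union of the light blocks. The partition and the set $U$ do not depend on the sample.

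Let $E$ be the event that $|\sqrt{\hat P(B)}-\sqrt{P(B)}|\le\alpha$ for each of the following sets $B$:

- $\mathrm{ER}(f)\cap(s\times\{0,1\})$, for every cell $s$ and every $f\in\mathcal G_\rho$;
- $w\times\{1\}$, for every block $w$;
- $U\times\{1\}$ and $\mathrm{ER}(c)$.

There are at most $n(n^t+1)+n+2\le2n^{t+1}$ such sets, so Lemma 5 gives $\mathbb P(E)\ge1-\delta/2$.

We first bound the excess error in a single cell.

**Lemma 9.** *On $E$, the quantity $r_s=e_s(\hat f_s)-e_s(c)$ satisfies*
$$r_s\le\min\big\{p_s,\ \ 8\alpha\sqrt{p_s},\ \ 8\alpha\sqrt{e_s(c)}+16\alpha^2\big\}.$$
*Moreover, $r_s\le0$ if $s$ lies off the curve.*

**Proof.** If the test in Step 3 passes, then
$$\sqrt{e_s(\hat f_s)}\le\sqrt{\hat e_s(\tilde f_s)}+\alpha\le\sqrt{\hat e_s(0)}-\alpha\le\sqrt{p_s}.$$
Otherwise $\hat f_s=0$. In both cases $e_s(\hat f_s)\le p_s$. This gives the first bound. It also gives the last claim, since $c=0$ off the curve.

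On $s$, the concept $c$ agrees with a member of $\mathcal G_\rho$. Whatever the outcome of the test,
$$\sqrt{\hat e_s(\hat f_s)}\le\sqrt{\hat e_s(\tilde f_s)}+2\alpha\le\sqrt{\hat e_s(c)}+2\alpha .$$
Hence $\sqrt{e_s(\hat f_s)}\le\sqrt{e_s(c)}+4\alpha$, and squaring gives the third bound. If $r_s>0$, factoring the difference of squares gives $r_s\le4\alpha\cdot2\sqrt{e_s(\hat f_s)}\le8\alpha\sqrt{p_s}$. ∎

Next we show that these bounds have a small sum whenever decoding fails.

**Lemma 10.** *Let $\gamma=\alpha\nu\sqrt{\kappa D}$. On $E$, either Step 2 adds $c$ to $L$, or the patchwork $\hat f$ satisfies $\sqrt{\mathrm{er}_P(\hat f)}\le\sqrt\beta+17\gamma$.*

**Proof.** Suppose $c$ is not added. List the blocks of $\Gamma_K$ as $w_1,\dots,w_q$ in the order of Step 2. Fix $i>2\kappa$, and let $T$ be the rank of $w_i$ among all blocks. Since $K$ was not found, $i\le\sqrt{\kappa T}$. So the number of off-curve blocks preceding $w_i$ is
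$$T-i\ge i^2/\kappa-i\ge i^2/(2\kappa).$$
Each of them has $\hat p_w\ge\hat p_{w_i}$, and $c$ misclassifies every positive example in them. Therefore
$$\hat p_{w_i}\le\frac{2\kappa\,\hat P(\mathrm{ER}(c))}{i^2}\le\frac{2\kappa(\sqrt\beta+\alpha)^2}{i^2}.$$
Put $\Sigma=\sum_{i>2\kappa}\sqrt{\hat p_{w_i}}$. Then $\Sigma\le\sqrt{2\kappa}(\sqrt\beta+\alpha)\ln q$. Since $\sqrt2\ln q\le\nu$ and $\alpha\le\gamma$,
$$\alpha\sqrt D\,\Sigma\le\gamma\sqrt\beta+\gamma^2. \tag{2}$$

We have $\mathrm{er}_P(\hat f)-\beta=\sum_sr_s$, and the cells off the curve contribute at most zero. We divide the blocks of the curve into three groups.

*The blocks $w_i$ with $i\le2\kappa$.* These contain at most $2\kappa D$ cells. By the third bound of Lemma 9 and Cauchy–Schwarz, they contribute at most
$$8\alpha\sqrt{2\kappa D\beta}+32\kappa D\alpha^2\le12\gamma\sqrt\beta+32\gamma^2 .$$

*The remaining blocks that are not light.* Such a block has $\sqrt{\hat p_w}\ge\sqrt{p_w}-\alpha\ge\sqrt{p_w}/2$. By the second bound of Lemma 9 and Cauchy–Schwarz, it contributes at most $8\alpha\sqrt{Dp_w}\le16\alpha\sqrt{D\hat p_w}$. By (2), the total is at most $16\gamma\sqrt\beta+16\gamma^2$.

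*The remaining light blocks.* By the first bound of Lemma 9, these contribute at most
$$P(U\times\{1\})\le2\hat P(U\times\{1\})+2\alpha^2 .$$
Every light block has $\sqrt{\hat p_w}\le3\alpha$, so $\hat P(U\times\{1\})\le18\kappa\alpha^2+3\alpha\Sigma$. By (2), the contribution is at most $6\gamma\sqrt\beta+44\gamma^2$.

Adding the three groups gives $\mathrm{er}_P(\hat f)\le\beta+34\gamma\sqrt\beta+92\gamma^2\le(\sqrt\beta+17\gamma)^2$. ∎

**Proof of Theorem 1(i).** If $c\in\mathbb B$ or $\delta\le2^{-\kappa}$, then $c\in L$ after Step 0. Otherwise $\ln(8n^{t+1}/\delta)=O(\kappa)$, so for large $d$,
$$m\gamma^2=O(\nu^2\kappa^2D)=O(d^{1-\eta/4}\log^2d)\le d .$$
By Lemma 10, in all cases, with probability at least $1-\delta/2$ some $h\in L$ has $\sqrt{\mathrm{er}_P(h)}\le\sqrt\beta+17\sqrt{d/m}$.

The list $L$ is independent of $Z_2$, and $|L|\le|\mathbb C_d|+\nu^2n^t\le2^{d+2}$. Apply Lemma 5 to $Z_2$. With probability at least $1-\delta/2$, the square roots of the empirical and true errors of every member of $L$ differ by at most $\sqrt{\ln(2^{d+4}/\delta)/m}$. On both events,
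$$\sqrt{\mathrm{er}_P(\hat h)}\le\sqrt\beta+19\sqrt{\frac{d+\ln(1/\delta)}m}.$$
Since $\sqrt{\beta+\varepsilon}-\sqrt\beta\ge\varepsilon/(2\sqrt{\beta+\varepsilon})$, it suffices to take $m=\lceil38^2(\beta+\varepsilon)\varepsilon^{-2}(d+\ln(1/\delta))\rceil$.

It remains to check the running time. Step 0 enumerates keys only when $2^\kappa\le1/\delta$. Step 1 has at most $\nu^2n^t$ iterations. Step 2 uses Lemma 6 when $q>\kappa$, retaining the polynomials with coefficients in $\{0,1\}$. When $q\le\kappa$ it has nothing to find, because $\min\{q,T\}\le\sqrt{\kappa T}$. Step 3 examines at most $n^t+1$ functions in each of at most $n$ cells. In Step 5, the best member of $\mathbb B$ is found by a majority vote at each of its $d$ points. ∎

# D Proof of Theorem 1(ii): The Lower Bound

The first two lemmas concern a uniformly random seed $\omega$ at a fixed scale, and use no computational assumption. Let $y_0$ be a table of independent Bernoulli$(\rho)$ bits.

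**Lemma 11.** *Any algorithm making at most $k\le n$ adaptive membership queries distinguishes $y_\omega$ from $y_0$ with advantage at most $5S(ek\rho/S)^u$.*

**Proof.** We may assume the algorithm is deterministic and queries exactly $k$ distinct points. Fix a transcript $\tau$ in which $J$ answers equal one. It occurs exactly when the table takes the recorded values at the recorded points. Its probability under $y_0$ is $P_0(\tau)=\rho^J(1-\rho)^{k-J}$. Let $P_1(\tau)$ be its probability under $y_\omega$.

Given $\phi$, let $j_s$ and $k_s$ count the recorded ones and zeros in cell $s$. Put
$$V=\sum_s\binom{j_s}u,\qquad W=\sum_s\binom{k_s}u\rho^u .$$
We claim that
$$P_1(\tau\mid\phi)\ge(1-V-4u^uW)\,P_0(\tau). \tag{3}$$

We may suppose the right side is positive. Then $V=0$, so every $j_s<u$, and also $W<u^{-u}/4$. Given $\phi$, different cells are independent. Within a cell, the bits are $2u$-wise independent and Bernoulli$(\rho)$.

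If $k_s<u$, the recorded pattern in cell $s$ has probability exactly $\rho^{j_s}(1-\rho)^{k_s}$.

Suppose instead that $k_s\ge u$. Then $(k_s\rho/u)^u\le\binom{k_s}u\rho^u\le u^{-u}$, so $k_s\rho\le1$. As $\rho\le1/2$, this gives $(1-\rho)^{k_s}\ge4^{-\rho k_s}\ge1/4$. The $j_s$ ones occur with probability $\rho^{j_s}$, and conditionally on them the other bits are $u$-wise independent and Bernoulli$(\rho)$. Since $u$ is even, the Bonferroni inequalities show that the $k_s$ zeros then occur with probability at least
$$\sum_{i=0}^{u-1}(-1)^i\binom{k_s}i\rho^i\ \ge\ (1-\rho)^{k_s}-\binom{k_s}u\rho^u\ \ge\ (1-\rho)^{k_s}\Big(1-4\binom{k_s}u\rho^u\Big).$$
The first inequality here is the Bonferroni upper bound of order $u$, applied to independent bits. Multiplying over the cells gives $P_1(\tau\mid\phi)\ge(1-4W)P_0(\tau)$, which implies (3).

For uniform $\phi$, any $u$ distinct points share a cell with probability $S^{1-u}$. Averaging (3) over $\phi$ gives
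$$1-\frac{P_1(\tau)}{P_0(\tau)}\le S^{1-u}\Big[\binom Ju+4u^u\binom ku\rho^u\Big].$$
Under $P_0$ we have $\mathbb E\binom Ju=\binom ku\rho^u$. The total variation distance is therefore
$$\mathbb E_{P_0}\Big[\Big(1-\frac{P_1}{P_0}\Big)_+\Big]\le5u^u\binom ku\rho^uS^{1-u}\le5S\Big(\frac{ek\rho}S\Big)^u. \qquad ∎$$

Call a seed $\omega$ *balanced* if $y_\omega$ has at most $2\rho n$ ones in total, and at least $\frac34\rho n/q^2$ ones in every block.

**Lemma 12.** *A uniform seed is balanced with probability at least $1-17q^4/(\rho n)$.*

**Proof.** For a block $w$, the variables $y_\omega(x)\mathbb 1[x\in w]$, $x\in\mathcal X$, are pairwise independent with mean $\rho/q^2$. By Chebyshev's inequality, $w$ has too few ones with probability at most $16q^2/(\rho n)$. Similarly, the total exceeds $2\rho n$ with probability at most $1/(\rho n)$. A union bound completes the proof. ∎

**Choice of scale:** Let $\varepsilon\in[d^{-a},1/64]$ and $\beta\in[0,1]$ be arbitrary functions of $d$, and let $Q=\lfloor d^{1-\eta}(\beta+\varepsilon)/\varepsilon^2\rfloor$.

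- If $\beta\ge16\varepsilon$, let $\rho$ be the largest power of two not exceeding $\min\{\beta/2,1/8\}$, and let $q$ be the largest power of two not exceeding $\rho/(4\varepsilon)$.
- If $\beta<16\varepsilon$, let $\rho$ be the power of two in $(4\varepsilon,8\varepsilon]$, and let $q=1$.

In both cases,
$$4\varepsilon<\rho\le\frac18,\qquad\frac{\rho}{8\varepsilon}\le q\le\frac\rho{4\varepsilon},\qquad\beta+\varepsilon\le9\rho .$$
It follows that $(q,\rho)$ is a scale, and that
$$S\le d^{2a+1},\qquad\frac{Q\rho}S\le1152\,d^{-\eta/4},\qquad d^{1-\eta}\le Q\le\frac{\varepsilon n}{16},\qquad\frac{17q^4}{\rho n}\le\frac1d. \tag{4}$$

The following is a detailed version of Theorem 1(ii).

**Theorem 13.** *Let $K$ be uniform, $y=y_{\omega(K)}$ and $c=c_{q,\rho,K}$. Let $\hat h$ be the output of a randomized circuit of size $\mathrm{poly}(d)$ that makes at most $Q$ membership queries to $y$. With probability $1-O(1/d)$,*
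$$\mathrm{er}_{P_y}(c)\le\beta\qquad\text{and}\qquad\mathrm{er}_{P_y}(\hat h)-\mathrm{er}_{P_y}(c)\ge2\varepsilon .$$
*Moreover, $\mathbb E[\mathrm{er}_{P_y}(\hat h)-\mathrm{er}_{P_y}(c)]\ge(2-o(1))\varepsilon$, and $\mathbb E[\mathrm{er}_{P_y}(c)^2]\le\beta^2$ for large $d$.*

**Proof.** Define
$$\mathrm{gain}(h)=\mathrm{er}_{P_y}(0)-\mathrm{er}_{P_y}(h)=\frac1n\sum_{x:\,h(x)=1}(2y(x)-1).$$

*The concept has large gain.* Balance can be checked from $\omega$ in polynomial time. By Lemmas 7 and 12 and (4), the seed $\omega(K)$ is balanced with probability $1-O(1/d)$. Since $c\le y$ pointwise, $\mathrm{gain}(c)\ge0$ always. For a balanced seed,
$$\mathrm{gain}(c)\ge q\cdot\frac{3\rho}{4q^2}\ge3\varepsilon .$$

*The concept has small error.* If $\beta<16\varepsilon$, then $q=1$ and $c=y$. Otherwise $\mathrm{er}_{P_y}(c)\le\mathrm{er}_{P_y}(0)$, which is at most $2\rho\le\beta$ for a balanced seed. For a uniform seed, pairwise independence gives $\mathbb E[\mathrm{er}_{P_{y_\omega}}(0)^2]\le\rho^2+\rho/n\le2\rho^2$. By Lemma 7, passing to $\omega(K)$ changes this expectation by $d^{-\omega(1)}$, so it remains at most $\beta^2$.

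*The learner has small gain.* Consider the following test, which makes at most $2Q$ queries to a given table. Run the learner and let $H=\hat h^{-1}(1)$. Reject if $|H|<\varepsilon n$. Otherwise query $Q$ independent uniform points of $H$, and accept if at least a $3/8$ fraction of the answers are ones.

Run the test on $y_0$, and condition on the learner's execution with $|H|\ge\varepsilon n$. The learner has queried at most $Q\le|H|/16$ points of $H$. The other labels in $H$ are independent Bernoulli variables with mean at most $1/8$. By Hoeffding's inequality, at most a quarter of $H$ is positive, except with probability $e^{-|H|/128}$. A second application shows that the test accepts $y_0$ with probability at most
$$e^{-\varepsilon n/128}+e^{-Q/32}=d^{-\omega(1)}.$$

By Lemma 11 and (4), the test accepts $y_\omega$, for uniform $\omega$, with probability at most
$$d^{-\omega(1)}+O\big(d^{2a+1-u\eta/4}\big)=O(d^{-a-1}).$$
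The whole test is a polynomial-size computation on $\omega$ that makes no other use of $K$. By Lemma 7, it also accepts $y_{\omega(K)}$ with probability $O(d^{-a-1})$.

If $\mathrm{gain}(\hat h)\ge\varepsilon$, then $|H|\ge\varepsilon n$ and more than half of $H$ is positive. In that case the test accepts with probability at least $1-e^{-Q/32}\ge1/2$. Hence
$$\mathbb P\big(\mathrm{gain}(\hat h)\ge\varepsilon\big)=O(d^{-a-1}),\qquad\text{and so}\qquad\mathbb E[\mathrm{gain}(\hat h)]\le\varepsilon+O(\varepsilon/d).$$
The claims about the excess error now follow from $\mathrm{er}_{P_y}(\hat h)-\mathrm{er}_{P_y}(c)=\mathrm{gain}(c)-\mathrm{gain}(\hat h)$. ∎

**Proof of Theorem 1(ii).** Suppose that for infinitely many $d$ there are admissible $\varepsilon,\beta$ at which an efficient active learner has query complexity at most $Q$. Supply its pool by sampling uniform points, and answer its requests by membership queries. Stop it and output $0$ if it exceeds $Q$ queries or its time bound.

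Since $1/\varepsilon\le d^a$, this is a circuit of size $\mathrm{poly}(d)$. Whenever $\mathrm{er}_{P_y}(c)\le\beta$, it returns $\hat h$ with $\mathrm{er}_{P_y}(\hat h)\le\mathrm{er}_{P_y}(c)+\varepsilon$ with probability at least $1-\delta$. This contradicts Theorem 13 for large $d$. ∎

# E Proof of Theorem 4: Learning Without One-Way Functions

Mutual information is measured in nats. We begin with an inequality for a single point.

**Lemma 14.** *Let $C,Y$ be random bits with mutual information $I$. Let $v$ be a most likely value of $Y$, and let $r=\mathbb P(Y\ne v)-\mathbb P(Y\ne C)$. Then $r\le\sqrt{2I}$. If $\mathbb P(Y\ne v)\le3/8$, then also $r\le32I$.*

**Proof.** We may assume $v=0$ and $r>0$. Put $\mu=\mathbb P(Y=1)\le1/2$, $\pi=\mathbb P(C=1)$ and $\theta=\mathbb P(Y=1\mid C=1)$. Then $r=\pi(2\theta-1)$, so $\theta>1/2$ and $r\le\pi$. Pinsker's inequality gives $I\ge2\pi(\theta-\mu)^2$. This is at least $r^2/(2\pi)\ge r^2/2$. When $\mu\le3/8$, it is also at least $\pi/32\ge r/32$. ∎

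**Proof of Theorem 4.** Let $n$ denote the size of the domain and let $\xi=1/(8Q)$. A pool of $\lceil n\ln(nQ)\rceil$ examples contains every point except with probability $1/Q$. At an additive cost of $1/Q$, we may therefore query any point.

*Estimating posteriors.* Suppose a transcript $\mathcal T$ can be sampled jointly with $y$ in polynomial time, and let $\mu(x)=\mathbb P(y(x)=1\mid\mathcal T)$. Apply Lemma 8 with distance $\xi^2/4$. By Markov's inequality, the inverter's output is within distance $\xi/2$ of the conditional law of $y$, except on transcripts of total probability $\xi/2$. Averaging $O(\xi^{-2}\log(n/\xi))$ independent outputs gives an estimate $\tilde\mu$ with $\|\tilde\mu-\mu\|_\infty\le\xi$, except with probability $\xi$. The estimate uses only $\mathcal T$ and fresh coins, so conditioning on it does not change the posterior of $(c,y)$.

*The learner.* Draw $N_1,N_2$ independently and uniformly from $\{0,\dots,Q-1\}$. Query $N_1$ independent uniform points, call the transcript $\mathcal T_1$, and compute an estimate $\tilde\mu_1$ of the posterior $\mu_1$. Let
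$$\Delta=\{x:1/4\le\tilde\mu_1(x)\le3/4\}.$$
Then query $N_2$ independent uniform points of $\Delta$, or none if $\Delta$ is empty. Let $\mathcal T_2$ consist of $\mathcal T_1$, $\tilde\mu_1$ and these new labeled points. The pair $(\mathcal T_2,y)$ is again samplable in polynomial time, so we can compute an estimate $\tilde\mu_2$ of its posterior $\mu_2$. Predict $\mathbb 1[\tilde\mu_1(x)\ge1/2]$ outside $\Delta$, and $\mathbb 1[\tilde\mu_2(x)\ge1/2]$ inside $\Delta$.

*The information bound.* Let $E_i$ be the event $\|\tilde\mu_i-\mu_i\|_\infty\le\xi$. Let $I_i(x)$ be the mutual information of $c(x)$ and $y(x)$ under the posterior given $\mathcal T_i$. Let $\bar I_1$ be the average of $I_1$ over the domain, and $\bar I_2$ the average of $I_2$ over $\Delta$, taken to be zero if $\Delta$ is empty.

Imagine continuing round $i$ for $Q$ queries. By the chain rule, the expected information gains about $c$ from these queries sum to at most its entropy, which is at most $\ell$. By data processing, the gain from query $N_i+1$ is at least $\bar I_i$. Since $N_i$ is uniform,
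$$\mathbb E[\bar I_i]\le\ell/Q\qquad(i=1,2). \tag{5}$$

*Outside $\Delta$.* On $E_1$, the prediction at $x\notin\Delta$ is the most likely label given $\mathcal T_1$, and it errs with posterior probability at most $3/8$. By Lemma 14 and (5), these points contribute at most $32\ell/Q+\xi$ to the expected excess error.

*The size of $\Delta$.* Let $\lambda=|\Delta|/n$ and $b=\mathbb E[\mathrm{er}_{P_y}(c)\mid\mathcal T_1]$, so that $\mathbb E[b^2]\le\beta^2$. On $E_1$, the most likely label at any $x\in\Delta$ errs with posterior probability at least $1/8$. By Lemma 14, either $\mathbb P(c(x)\ne y(x)\mid\mathcal T_1)\ge1/16$ or $I_1(x)\ge1/512$. Thus
$$\lambda\le16b+512\bar I_1+\mathbb 1[E_1^c].$$

*Inside $\Delta$.* On $E_2$, the posterior error of the prediction exceeds that of the most likely label by at most $2\xi$. By Lemma 14 and Jensen's inequality, these points contribute at most $\mathbb E[\lambda\sqrt{2\bar I_2}]+3\xi$. Since $\bar I_2\le\ln2$, we have $\sqrt{2\bar I_2}\le2$. The bound on $\lambda$, Cauchy–Schwarz and (5) then give
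$$\mathbb E\big[\lambda\sqrt{2\bar I_2}\big]\le16\beta\sqrt{2\ell/Q}+1024\,\ell/Q+2\xi .$$
Adding the contributions from outside and inside $\Delta$ proves the theorem. ∎

# F Future Directions

**The remaining factor:** Theorem 1 leaves room for a saving of $d^\eta$. The class depends on $\eta$ and $a$, and the passive learner's running time has degree $O(a^2/\eta)$ in $d$. We do not know whether a single class can limit efficient active learners to a constant-factor saving at every inverse-polynomial accuracy.

**Natural classes:** Our class was designed for the separation. It would be interesting to know whether the same gap occurs for a familiar class whose only known efficient agnostic learners are improper.

**Worst-case assumptions:** Theorem 4 applies to planted families. It leaves open whether a worst-case version of Theorem 1 follows from NP-hardness, as the passive gaps of Blanc, Koch, Strassle, and Tan (2025) do.
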